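# Correlated Quantization by Counting: A Short Proof of the $1/(4n^2)$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated quantization (Suresh et al., 2022) coordinates the rounding decisions of $n$ clients so that their errors cancel. Panferov et al. (2024) prove that, on a common input in $[l,r]$, it is unbiased and has mean square error at most $(r-l)^2/(4n^2)$. Their proof computes the covariance of every pair of clients. We prove the same theorem in a few lines, using only that the number of clients who round up takes at most two adjacent values. The argument gives the exact error and needs neither covariances nor independence. We also give a compact proof of their convergence theorem for MARINA, with the same stepsize and rate. Finally, we transfer the error bound to unequal inputs, which yields a stepsize for MARINA with correlated quantization and heterogeneous clients.

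## 1 INTRODUCTION

When a model is trained across many machines, uploading gradients can cost more than computing them. Randomized rounding cuts the upload to about one bit per coordinate, but its noise slows the optimizer down. It therefore matters how much of this noise survives averaging at the server.

The underlying task is

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where client $i$ holds a possibly nonconvex loss $f_i$.

**Assumption 1.** Each $f_i$ is differentiable, $f\ge f^{\inf}>-\infty$, and $\nabla f$ is $L_-$-Lipschitz.

In MARINA (Gorbunov et al., 2021), client $i$ applies a random compressor $\mathcal Q_i$ to the difference $a_i$ of two consecutive local gradients. The admissible stepsize depends on

$$\operatorname{MSE}(a_1,\dots,a_n)=\mathbb E\Big\|\frac1n\sum_{i=1}^n\mathcal Q_i(a_i)-\bar a\Big\|^2,\qquad \bar a=\frac1n\sum_{i=1}^n a_i .$$

Independent rounding gives an MSE of order $1/n$. The main theorem of Panferov et al. (2024, Section 3.4) bounds the MSE of correlated quantization (CQ) on equal scalar inputs by $(r-l)^2/(4n^2)$. Their speedup of MARINA by CQ rests on this bound. Their proof splits each joint moment according to the order of two entries of a random permutation and conditions on one entry. It then sums a series with floor terms and cancels the result against the individual variances.

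There are two close antecedents. Suresh et al. (2022) count rounding thresholds to show that CQ is exact when the normalized common input is a multiple of $1/n$. For other common inputs, their Theorem 2 gives the constant $12$ in place of $1/4$. Also, the thresholds of CQ form a one-dimensional Latin hypercube sample (McKay et al., 1979). In stratified sampling of a step function, it is classical that only cells containing a jump contribute variance; see Mitchell (1996) and Ramamoorthi et al. (2012).

That geometric observation is not ours. We use it as a deterministic statement about a count, as is customary in systematic sampling (Madow, 1949). This also removes the probabilistic steps of the usual stratified calculation (Table 1).

**Table 1.** Routes to $\operatorname{MSE}\le C(r-l)^2/n^2$ on equal inputs.

| Argument | Inputs | $C$ | What must be established |
|---|---|---|---|
| Suresh et al. (2022), example | grid points only | $0$ | the count is constant |
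| Suresh et al. (2022), Theorem 2 | $[l,r)$ | $12$ | a bound for unequal inputs |
| Panferov et al. (2024) | $[l,r]$ | $1/4$ | exact pairwise covariances |
| Stratified variance formula, adapted to CQ | $[l,r]$ | $1/4$ | the laws and independence of the sorted thresholds, and the variance in each cell |
| **This work** | $[l,r]$ | $1/4$ | **the count takes at most two adjacent values** |

Panferov et al. (2024, Appendix C) also prove a convergence theorem under the weighted AB-inequality, parallel to the theorem of Tyurin et al. (2022) for PAGE. Their proof uses the Lyapunov function of Li et al. (2021), as do Szlendak et al. (2021) and the short exposition of Li (2021). We reprove it so that the passage from quantizer to optimizer is self-contained. For this we adapt the summed descent inequality from the analysis of SARAH (Nguyen et al., 2017, Lemma 1; Nguyen et al., 2019).

## 2 CONTRIBUTIONS

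⋄ We prove the main theorem of Panferov et al. (2024) from the definitions, under weaker hypotheses and with an exact error formula (Theorem 1). The entire proof is Appendix A.1, and it uses no other result of this paper or theirs.

⋄ We prove their convergence theorem without a Lyapunov function or auxiliary lemmas (Theorem 2). This part streamlines known ingredients.

⋄ As an application, we extend Theorem 1 to unequal inputs (Proposition 1). This improves the constants $3$ and $12$ of Suresh et al. (2022) to $1$ and $1/4$. It also gives a guarantee for MARINA with CQ and heterogeneous clients (Corollary 2), a case that Panferov et al. leave open.

## 3 MAIN RESULTS

### 3.1 Correlated Quantizers

**Definition 1 (CQ; Suresh et al., 2022).** Fix $l<r$. Draw a uniform permutation $(\pi_1,\dots,\pi_n)$ of $\{0,\dots,n-1\}$ and, independently, i.i.d. variables $\eta_i$ uniform on $[0,1/n)$. Client $i$ uses the threshold $U_i=\pi_i/n+\eta_i$ and maps $a\in[l,r]$ to

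$$\mathcal Q_i(a)=l+(r-l)\,\mathbf 1\{U_i<y\},\qquad y=\frac{a-l}{r-l}.\tag{1}$$

The pseudocode in both earlier papers omits the offset $l$, which is needed for unbiasedness when $l\ne0$.

Two properties are immediate from the construction:

- **(P1)** Each $U_i$ is uniform on $[0,1)$.
- **(P2)** Each cell $[j/n,(j+1)/n)$, $0\le j<n$, contains exactly one threshold.

### 3.2 Why Counting Is Enough

Suppose all clients have the same input. By (P2), only the threshold in the cell containing $y$ can fall on either side of $y$. The sum of all $n$ transmitted bits therefore fluctuates like a single bit, and (P1) determines its mean.

**Theorem 1.** *Let $U_1,\dots,U_n$ have any joint law satisfying (P1) and (P2), and let $a\in[l,r]$. The quantizers (1) satisfy $\mathbb E\,\mathcal Q_i(a)=a$ for every $i$. Moreover, with $\theta=ny-\lfloor ny\rfloor$,*

$$\operatorname{MSE}(a,\dots,a)=\frac{(r-l)^2}{n^2}\,\theta(1-\theta)\le\frac{(r-l)^2}{4n^2}.$$

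For example, the theorem still applies if all clients share a single offset $\eta$.

In *vector CQ*, a client with input $a\in\mathbb R^d$ applies Definition 1 to each coordinate, with fresh thresholds and range $[-\|a\|,\|a\|]$. We set $\mathcal Q_i(0)=0$. A message consists of one norm and $d$ signs.

**Corollary 1.** *Vector CQ is individually unbiased, and $\operatorname{MSE}(a,\dots,a)\le d\|a\|^2/n^2$.*

### 3.3 MARINA Without a Lyapunov Function

Fix $p\in(0,1]$, $\gamma>0$ and $x^0$. Put $g^0=\nabla f(x^0)$ and $\Delta_0=f(x^0)-f^{\inf}$. MARINA iterates $x^{t+1}=x^t-\gamma g^t$ and

$$g^{t+1}=\begin{cases}\nabla f(x^{t+1})&\text{with probability }p,\\ g^t+\mathcal S^t\big(\{\nabla f_i(x^{t+1})-\nabla f_i(x^t)\}_{i=1}^n\big)&\text{otherwise.}\end{cases}$$

The coin and the random map $\mathcal S^t$ are independent of each other and of the past. The output $\hat x^T$ is a uniformly chosen element of $x^0,\dots,x^{T-1}$. Clientwise compression is the case $\mathcal S^t(a_1,\dots,a_n)=\frac1n\sum_i\mathcal Q_i(a_i)$.

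**Assumption 2.** There is $\sigma\ge0$ such that, for all $t,x,x'$ and $a_i=\nabla f_i(x)-\nabla f_i(x')$,

$$\mathbb E\,\mathcal S^t(a_1,\dots,a_n)=\bar a,\qquad \mathbb E\|\mathcal S^t(a_1,\dots,a_n)-\bar a\|^2\le\sigma^2\|x-x'\|^2.$$

Panferov et al. work in the *weighted AB setting* of Tyurin et al. (2022). For positive weights $w_i$ with sum $1$, write $W=\sum_i\|a_i\|^2/(n^2w_i)$. In this setting:

- on all inputs, $\mathcal S^t$ has mean $\bar a$ and mean square error at most $AW-B\|\bar a\|^2$, where $A,B\ge0$;
- for $a_i=\nabla f_i(x)-\nabla f_i(x')$, one has $W\le L_{+,w}^2\|x-x'\|^2$ and $W-\|\bar a\|^2\le L_{\pm,w}^2\|x-x'\|^2$.

For uniform weights, the smallest such constants are denoted by $L_+$ and $L_\pm$. The quantity $L_\pm^2$ is the Hessian variance of Szlendak et al. (2021).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\gamma\big(L_-+\sigma\sqrt{(1-p)/p}\big)\le1$. Then, for all $T\ge1$,*

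$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta_0}{\gamma T}.$$

*In the weighted AB setting, Assumption 2 holds with $\sigma^2=(A-B)L_{+,w}^2+BL_{\pm,w}^2$.*

If $L_\pm=0$, all clients have the same gradient difference. Corollary 1 then allows $\sigma=L_-\sqrt d/n$ for CQ, compared with the bound $L_-\sqrt{d/n}$ for independent rounding.

**Remark.** Two statements in the complexity proposition of Panferov et al. go beyond their theorems, and we do not claim them. First, it uses $d/(4n^2)$ in place of $d/n^2$. For odd $n$ and a standard basis vector $a$, however, Theorem 1 gives an MSE of exactly $(d-1)/n^2$. Second, its factor $\min\{d,1+d/n\}$ does not follow from multiplying rounds by bits per round, since every round costs at least $d$ bits per client.

### 3.4 Beyond Zero Hessian Variance

The next results use the thresholds of Definition 1, which are exchangeable across clients.

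**Proposition 1.** *Let $n\ge2$. For scalar CQ and arbitrary $a_i\in[l,r]$,*

$$\operatorname{MSE}(a_1,\dots,a_n)\le\frac{(r-l)^2}{4n^2}+\frac{r-l}{n}\cdot\frac1n\sum_{i=1}^n|a_i-\bar a|.\tag{2}$$

*For vector CQ and arbitrary $a_i\in\mathbb R^d$, put $R^2=\frac1n\sum_i\|a_i\|^2$ and $V^2=R^2-\|\bar a\|^2$. Then*

$$\operatorname{MSE}(a_1,\dots,a_n)\le\frac{dR^2}{n^2}+\sqrt{\frac{2d}{n(n-1)}}\,RV+\frac{dV^2}{n-1}.\tag{3}$$

**Corollary 2.** *Let Assumption 1 hold, with $n\ge2$ and $L_+<\infty$. Theorem 2 applies to MARINA with vector CQ and*

$$\sigma^2=\frac{dL_+^2}{n^2}+\sqrt{\frac{2d}{n(n-1)}}\,L_+L_\pm+\frac{dL_\pm^2}{n-1}.$$

With $\rho=L_\pm/L_+$, this is at most $1/n+2\rho/\sqrt d+2\rho^2$ times the bound $dL_+^2/n$ for independent rounding. The improvement in the guarantee thus persists when the Hessian variance is small but positive.

## 4 CONCLUSIONS AND FUTURE WORK

The $1/(4n^2)$ bound for correlated quantization is the variance bound for one Bernoulli variable. By symmetry, it also controls the error on unequal inputs. In (3), the term $dV^2/(n-1)$ arises because each client uses its own norm as the range. It would be useful to determine when agreeing on a common range is worth the extra communication.

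## A QUANTIZERS ON EQUAL INPUTS

### A.1 Proof of Theorem 1

By (P1), $\mathbb P(U_i<y)=y$. Hence $\mathbb E\,\mathcal Q_i(a)=a$, and the count $N=\#\{i:U_i<y\}$ has mean $ny$.

The interval $[0,y)$ consists of $\lfloor ny\rfloor$ whole cells and part of at most one more. By (P2), $N-\lfloor ny\rfloor\in\{0,1\}$. This is a Bernoulli variable with mean $\theta$, so

$$\operatorname{MSE}(a,\dots,a)=\mathbb E\Big(\frac{r-l}{n}\,(N-ny)\Big)^2=\frac{(r-l)^2}{n^2}\,\theta(1-\theta)\le\frac{(r-l)^2}{4n^2}.\qquad\square$$

### A.2 Proof of Corollary 1

The case $a=0$ is trivial. Otherwise, apply Theorem 1 with $r-l=2\|a\|$ and sum over the $d$ coordinates. $\square$

## B ANALYSIS OF MARINA

### B.1 Proof of Theorem 2

Put $e^t=g^t-\nabla f(x^t)$ and $M=\sigma\sqrt{(1-p)/p}$. Let $F$, $G$ and $E$ be the sums over $0\le t<T$ of $\mathbb E\|\nabla f(x^t)\|^2$, $\mathbb E\|g^t\|^2$ and $\mathbb E\|e^t\|^2$, respectively. They are finite, because Assumptions 1 and 2 show inductively that $x^t$ and $g^t$ are square integrable.

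With probability $p$ we have $e^{t+1}=0$. Otherwise $e^{t+1}$ is $e^t$ plus a compression error. Given the past, that error has mean zero and second moment at most $\sigma^2\gamma^2\|g^t\|^2$. Thus

$$\mathbb E\|e^{t+1}\|^2\le(1-p)\big(\mathbb E\|e^t\|^2+\sigma^2\gamma^2\,\mathbb E\|g^t\|^2\big).$$

Since $e^0=0$, summing gives $E\le(1-p)(E+\sigma^2\gamma^2G)$. As $\gamma M\le1-\gamma L_-\le1$, we obtain

$$E\le(\gamma M)^2G\le(1-\gamma L_-)G.\tag{4}$$

By smoothness of $f$,

$$\frac2\gamma\big(f(x^t)-f(x^{t+1})\big)\ge2\langle\nabla f(x^t),g^t\rangle-\gamma L_-\|g^t\|^2=\|\nabla f(x^t)\|^2+(1-\gamma L_-)\|g^t\|^2-\|e^t\|^2.$$

Sum over $t$, use $f(x^T)\ge f^{\inf}$, and take expectations. By (4),

$$\frac{2\Delta_0}{\gamma}\ge F+(1-\gamma L_-)G-E\ge F=T\,\mathbb E\|\nabla f(\hat x^T)\|^2.$$

In the weighted AB setting, the inputs $a_i=nw_iv$ give $0\le(A-B)\|v\|^2$ for every $v$, so $A\ge B$. The stated value of $\sigma^2$ now follows from

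$$AW-B\|\bar a\|^2=(A-B)W+B\big(W-\|\bar a\|^2\big).\qquad\square$$

## C QUANTIZERS ON UNEQUAL INPUTS

### C.1 Proof of Proposition 1

**Reduction to equal inputs.** We use the symmetry calculation familiar from the variance of permutation statistics (Hoeffding, 1951). Put $X_i(a)=\mathcal Q_i(a)-a$ and $Z(a)=\sum_iX_i(a)$. Exchangeability gives, for $i\ne j$,

$$\mathbb E\langle Z(a),Z(b)\rangle=n\,\mathbb E\langle X_1(a),X_1(b)\rangle+n(n-1)\,\mathbb E\langle X_i(a),X_j(b)\rangle.$$

Use this to replace the cross terms in $\mathbb E\|\sum_iX_i(a_i)\|^2$. Since $\mathbb E\|X_i(a_i)\|^2=\mathbb E\|X_1(a_i)\|^2$, the result is

$$n^2\operatorname{MSE}(a_1,\dots,a_n)=\frac{\sum_{i\ne j}\mathbb E\langle Z(a_i),Z(a_j)\rangle}{n(n-1)}+\frac{\sum_{i<j}\mathbb E\|X_1(a_i)-X_1(a_j)\|^2}{n-1}.$$

In the first sum, apply $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$. In the second, bound each variance by the second moment $D_{ij}=\mathbb E\|\mathcal Q_1(a_i)-\mathcal Q_1(a_j)\|^2$. This gives

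$$\operatorname{MSE}(a_1,\dots,a_n)\le\frac1n\sum_i\operatorname{MSE}(a_i,\dots,a_i)+\frac1{n^2(n-1)}\sum_{i<j}D_{ij}.\tag{5}$$

**Scalar inputs.** The outputs $\mathcal Q_1(a_i)$ and $\mathcal Q_1(a_j)$ differ exactly when $U_1$ separates the two normalized inputs. Hence $D_{ij}=(r-l)|a_i-a_j|$. By the triangle inequality,

$$\sum_{i<j}|a_i-a_j|\le(n-1)\sum_i|a_i-\bar a|.$$

Now (5) and Theorem 1 give (2).

**Vector inputs.** Suppose $\alpha=\|a_i\|$ and $\beta=\|a_j\|$ are positive, and set $u=a_i/\alpha-a_j/\beta$. In coordinate $k$, the two output signs differ with probability $|u_k|/2$. Therefore

$$D_{ij}=d(\alpha-\beta)^2+2\alpha\beta\|u\|_1\le d\|a_i-a_j\|^2+2\sqrt{d\alpha\beta}\,\|a_i-a_j\|.$$

Here we used $\|u\|_1\le\sqrt d\,\|u\|$ and $\|a_i-a_j\|^2=(\alpha-\beta)^2+\alpha\beta\|u\|^2$. If $\alpha\beta=0$, the final bound on $D_{ij}$ holds with equality.

We have $\sum_{i<j}\|a_i-a_j\|^2=n^2V^2$ and $\sum_{i<j}\|a_i\|\|a_j\|\le n(n-1)R^2/2$. By Cauchy–Schwarz,

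$$\sum_{i<j}D_{ij}\le dn^2V^2+n\sqrt{2dn(n-1)}\,RV.$$

Now (5) and Corollary 1 give (3). $\square$

### C.2 Proof of Corollary 2

For $a_i=\nabla f_i(x)-\nabla f_i(x')$, the definitions give $R\le L_+\|x-x'\|$ and $V\le L_\pm\|x-x'\|$. Individual unbiasedness and (3) then yield Assumption 2 with the stated $\sigma$. $\square$
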